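\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\G}{\mathcal{G}_\sigma}
\newcommand{\Rf}{\mathcal{R}_{r,\sigma}f}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of Transferability for Sampling-Based\\ Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph neural network (GNN) is transferable if one set of weights remains accurate when the graph changes. Neuman and Bramburger constructed a two-layer GNN with $\mathcal{O}(\varepsilon^{-10/9})$ weights that recovers a bandlimited signal to accuracy $\mathcal{O}(\varepsilon)$ on deterministic and random graphs with $n\geq\varepsilon^{-10/3}$ vertices generated from a graphon. We give a short proof of their theorems, including the underlying sampling and graphon theorems, for the same networks and parameters. The sampling theorem follows by writing the Gaussian window as an average of modulations. The graph theorems then take one integration by parts, one Riemann sum and one application of the bounded-difference inequality. The argument also improves the dependence on the graphon and lowers the failure probability on random graphs to $e^{-n}$.
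\end{abstract}

\paragraph{Key words:} graph neural network, graphon, transferability, Gaussian window, bounded differences

\section{Introduction}

Graph neural networks (GNNs) process data on a graph by alternating pointwise operations with filters that pass information along edges. Their weights are not tied to a vertex set, so a network built for one graph can be run on another. Transferability asks whether it is still accurate there.

Graphons provide a setting for this question, since a single kernel $W:[0,1]^2\to[0,1]$ generates related graphs of every size. Ruiz, Chamon and Ribeiro \cite{RCR} introduced graphon neural networks (WNNs) as limits of GNNs on such graphs, and further convergence and transfer results appear in \cite{KBV,MLK}. Neuman and Bramburger \cite{NB}, building on \cite{NWX}, gave an explicit two-layer network whose weights are samples of a bandlimited signal $f$. Their main results, \cite[Theorems~3.3 and~3.4]{NB}, state that it reproduces $f$ on all large deterministic and random graphs generated from a graphon that is regular near the diagonal.

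The only proof we know is the original one. It estimates the aliased Fourier coefficients of a truncated Gaussian using contour integration, Dawson's integral and Mills' ratio. It then compares the GNN with the WNN, which requires a case analysis of how the discontinuous WNN filters vary between vertices. On random graphs it applies concentration to each neuron at each vertex and takes union bounds. We replace these three stages as follows:
\begin{enumerate}
\item The untruncated sampling series is a convex combination of functions of norm one, and apart from an exponentially small weight they all \emph{equal} $f$. This proves the sampling theorem with no analysis of aliasing.
\item Each neuron, on the graphon or on the deterministic graph, is compared directly with one term of the sampling series. The variation of the WNN never has to be estimated.
\item On a random graph, the $L^1$ distance to the deterministic output is treated as a single random variable. One sum of squares controls both its mean and its fluctuations.
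\end{enumerate}

The ingredients have precedents. Applying the sampling formula to the product of an oversampled signal and a bandlimited multiplier goes back to Helms and Thomas \cite{HT} and Jagerman \cite{Jag}. Separating regularization from truncation, and bounding the latter in space, is standard on the real line \cite{Qian,LZ,KPT}. Devroye \cite{Dev} applied bounded differences to an entire $L^1$ error in density estimation. From \cite{NB} we keep the use of Poisson summation, integration by parts against a ReLU, the view of the graph filter as a quadrature rule, and the choice of concentration inequality. No result of \cite{NB} is assumed.

Section~\ref{sec:prelim} defines the networks, and Section~\ref{sec:results} states the four theorems and compares them with the originals. They are proved in Sections~\ref{sec:samp}--\ref{sec:ran}. Section~\ref{sec:disc} contains closing remarks.

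\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm on $\mathbb{C}^m$, $\|\cdot\|_2$ for the norm of $L^2([0,1];\mathbb{C}^m)$, and $e_k(x):=e^{i2\pi kx}$. The letter $C$ stands for positive absolute constants, and $a\asymp b$ means $a/C\leq b\leq Ca$.

\subsection{Graphons}

A \emph{graphon} is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Put $x_k:=(k-1)/n$ and $I_k:=[x_k,x_k+1/n)$ for $1\leq k\leq n$. Two graphs on these vertices are generated from $W$, both with symmetric adjacency matrices $(A_{kl})$ that vanish on the diagonal. In $G_n^{\rm det}$ we have $A_{kl}=W(x_k,x_l)$ for $k\neq l$. In $G_n^{\rm ran}$ the entries $A_{kl}$, $k>l$, are independent Bernoulli variables with means $W(x_k,x_l)$.

\begin{assumption}\label{ass}
There are $\kappa,\eta\in(0,1)$ and $K>0$ such that
\[
W(x,y)\geq\eta\quad\text{and}\quad |W(x,y)-W(x,z)|\leq K|y-z|
\]
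for all $x,y,z\in[0,1]$ with $|x-y|\leq\kappa$ and $|x-z|\leq\kappa$.
\end{assumption}

\subsection{Bandlimited signals and sampling}

Let $\mathcal{B}_N$ be the space of sums $\sum_{k=-N}^{N-1}c_ke_k$ with $c_k\in\mathbb{C}^m$. The index $j$ always runs over $0,\dots,2N-1$. Set
\[
t_j:=\frac{j}{2N},\qquad s_N:=\frac1{2N}\sum_{k=-N}^{N-1}e_k,\qquad \Pi g(x):=\sum_j g(t_j)s_N(x-t_j).
\]

\begin{lemma}\label{lem:dft}
Every $g:[0,1]\to\mathbb{C}^m$ satisfies $\|\Pi g\|_2^2=\frac1{2N}\sum_j|g(t_j)|^2$. If $g\in\mathcal{B}_N$, then $\Pi g=g$.
\end{lemma}

\begin{proof}
The discrete Fourier matrix $U=\big((2N)^{-1/2}e_k(t_j)\big)_{j,k}$, $-N\leq k<N$, is unitary. The coefficient vector of $\Pi g$ is $(2N)^{-1/2}U^*(g(t_j))_j$, which gives the first claim. If $g\in\mathcal{B}_N$ has coefficient vector $c$, then $(g(t_j))_j=(2N)^{1/2}Uc$, which gives the second.
\end{proof}

In particular,
\begin{equation}\label{energy}
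\sum_j|f(t_j)|^2=2N\qquad\text{if } f\in\mathcal{B}_N\text{ and }\|f\|_2=1.
\end{equation}
For $\sigma>0$, let $(p_k)_{k\in\mathbb{Z}}$ be the probability vector proportional to $e^{-k^2/(2\sigma^2)}$. For $0<r<1/2$, let $\chi_r$ be the indicator of $[-r,r]+\mathbb{Z}$. The Gaussian window, the windowed kernel and the truncated sampling series are
\[
\G:=\sum_{k\in\mathbb{Z}}p_ke_k,\qquad h:=s_N\G,\qquad \Rf(x):=\sum_jf(t_j)\,(\chi_rh)(x-t_j).
\]

\subsection{The WNN and GNN architectures}

Let $\rho_j(y):=\max\{y-t_j,0\}$, and let $\mathcal{W}_x$ be the mean of $W(x,\cdot)$ over $\mathfrak{I}_x:=[0,1]\cap[x-r,x+r]$. The first layers of the networks in \cite{NB} consist of the filtered ReLUs
\begin{align}
T_{\mathcal{K}_j}\rho_j(x)&:=\frac{\chi_{\{x-r\leq t_j\}}}{\mathcal{W}_x}\int_0^1(\chi_rh'')(x-y)\,W(x,y)\,\rho_j(y)\dd y,\label{wfilter}\\
\mathfrak{F}_j\rho_j(x_k)&:=\frac{\chi_{\{x_k-r\leq t_j\}}}{n\mathcal{W}_{x_k}}\sum_{l=1}^n(\chi_rh'')(x_k-x_l)\,A_{kl}\,\rho_j(x_l).\label{gfilter}
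\end{align}
The second layers use the $2N$ samples of $f$ as weights:
\[
\Psi_f(x):=\sum_jf(t_j)\,T_{\mathcal{K}_j}\rho_j(x),\qquad \Psi_{n,f}(x_k):=\sum_jf(t_j)\,\mathfrak{F}_j\rho_j(x_k).
\]
The step function equal to $\Psi_{n,f}(x_k)$ on $I_k$ is denoted by $\overline\Psi{}^{\rm det}_{n,f}$ or $\overline\Psi{}^{\rm ran}_{n,f}$, according to the graph.

\begin{remark}\label{rem:conv}{\it (conventions)}
At two points we follow the proofs in \cite{NB} rather than the printed definitions. First, the factor $1/n$ is printed there in both the graph filter and its kernel, but is used only once in \cite[Sections~6 and~7]{NB}, as in \eqref{gfilter}. Second, Assumption~\ref{ass} is printed there for every $x$ and almost every $y,z$, but is applied at grid points in \cite[Section~6.1]{NB}. The graph theorems need it at those points: if $W$ is $0$ on rational pairs and $1$ elsewhere, the generated graphs have no edges and the GNN outputs zero. Our proof of Theorem~\ref{thm:wnn} also covers the almost-everywhere version, since replacing $W(x,\cdot)$ on $\mathfrak{I}_x$ by its Lipschitz representative does not change $\Psi_f(x)$.
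\end{remark}

\section{Main Results}\label{sec:results}

Throughout, $f\in\mathcal{B}_{\mathfrak m}$ and $\|f\|_2=1$. Each theorem carries the number of its counterpart in \cite{NB}.

\subsection{The sampling theorem}

\begin{theorem}\label{thm:samp}
For all $N>\mathfrak m$, $\sigma>0$ and $0<r<1/2$,
\[
\|f-\Rf\|_2\leq 2e^{-(N-\mathfrak m)^2/(2\sigma^2)}+r^{-1}e^{-2\pi^2\sigma^2r^2}.
\]
\end{theorem}

The parameters chosen in \cite{NB} are
\begin{equation}\label{params}
r=\frac{3\pi}{(N-\mathfrak m)^\alpha},\qquad\sigma=\frac{(N-\mathfrak m)^\beta}{\sqrt6\,\pi},\qquad 0<\alpha<\beta<1,
\end{equation}
and for these the theorem reads
\begin{equation}\label{sampbound}
\|f-\Rf\|_2\leq 2e^{-3\pi^2(N-\mathfrak m)^{2(1-\beta)}}+\frac{(N-\mathfrak m)^\alpha}{3\pi}\,e^{-3\pi^2(N-\mathfrak m)^{2(\beta-\alpha)}}.
\end{equation}

\subsection{Approximation by the WNN}

In the next three theorems, $W$ satisfies Assumption~\ref{ass}, the parameters $r,\sigma$ are given by \eqref{params} with $\alpha=0.96$ and $\beta=0.98$, and
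\begin{equation}\label{standing}
0<\varepsilon\leq\varepsilon_0,\qquad N=\lceil\varepsilon^{-10/9}\rceil\geq2\mathfrak m,\qquad n\geq\varepsilon^{-10/3}.
\end{equation}
The threshold $\varepsilon_0\in(0,1)$ depends only on $\kappa$.

\begin{theorem}\label{thm:wnn}
The WNN satisfies
\[
\|\Psi_f-f\|_{L^2([r,1-r];\mathbb{C}^m)}\leq C(\eta^{-1}K+\varepsilon)\,\varepsilon.
\]
\end{theorem}

\subsection{Approximation on graphs and transferability}

\begin{theorem}[Deterministic graphs]\label{thm:det}
The GNN on $G_n^{\rm det}$ satisfies
\[
\|\overline\Psi{}^{\rm det}_{n,f}-f\|_{L^2([r,1-r];\mathbb{C}^m)}\leq C(\eta^{-1}K+\varepsilon)\,\varepsilon.
\]
\end{theorem}

\begin{theorem}[Random graphs]\label{thm:ran}
With probability at least $1-e^{-n}$, the GNN on $G_n^{\rm ran}$ satisfies
\[
\|\overline\Psi{}^{\rm ran}_{n,f}-f\|_{L^1([r,1-r];\mathbb{C}^m)}\leq C\eta^{-1}(1+K)\,\varepsilon.
\]
\end{theorem}

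Summing the failure probabilities gives transferability across all sizes at once.

\begin{corollary}
Let $n_0=\lceil\varepsilon^{-10/3}\rceil$. With probability at least $1-2e^{-n_0}$, the same $2N$ weights give an $L^1([r,1-r];\mathbb{C}^m)$ error of at most $C\eta^{-1}(1+K)\varepsilon$ on every $G_n^{\rm det}$ and every $G_n^{\rm ran}$ with $n\geq n_0$.
\end{corollary}

\subsection{Ramifications of the results}

With the conventions of Remark~\ref{rem:conv}, these statements contain all four theorems of \cite{NB}.
\begin{enumerate}
\item The bound of \cite[Theorem~3.1]{NB} has the same exponentials as \eqref{sampbound}, with prefactors $C\max\{1,(N-\mathfrak m)^{2\beta-1}\}$ and $C(N-\mathfrak m)^{\alpha+\beta}$.
\item The bound of \cite[Theorem~3.2]{NB} is $C\eta^{-1}K\varepsilon$ for sufficiently small $\varepsilon$. Theorem~\ref{thm:wnn} gives it once $\varepsilon\leq K$.
\item The bound of \cite[Theorems~3.3 and~3.4]{NB} is $C\eta^{-2}(1+K)\varepsilon$ in $L^1$. We save a factor $\eta^{-1}$, and in the deterministic case we control the larger $L^2$ norm.
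\item The failure probability in \cite[Theorem~3.4]{NB} is bounded by $2n\varepsilon^{2/45}\exp(-C\eta^2n\varepsilon^{244/45})$. For small $\varepsilon$ this is at least $e^{-n}$, because $n\varepsilon^{2/45}\geq1$ and $C\eta^2\varepsilon^{244/45}\leq1$. It even exceeds $1$ when $n\asymp\varepsilon^{-10/3}$ and $\varepsilon$ is small, so Theorem~\ref{thm:ran} gives new information in that range.
\end{enumerate}

The proof also corrects a normalization. In \cite[Lemma~2.1]{NB}, and in the network estimates that use it, the sum in \eqref{energy} is taken to be $1$; the signal $f\equiv1$ shows that the factor $2N$ is needed. We reach the stated exponents with this factor in place.

\section{Proof of Theorem~\ref{thm:samp}}\label{sec:samp}

One lemma supplies all the spatial estimates of the window that we need.

\begin{lemma}\label{lem:gauss}
For $|x|\leq1/2$ we have $0<\G(x)\leq2e^{-2\pi^2\sigma^2x^2}$. If moreover $1\leq\sigma\leq N$, then
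\[
|h^{(q)}(x)|\leq CN^qe^{-\pi^2\sigma^2x^2},\qquad q=0,1,2,3.
\]
\end{lemma}

\begin{proof}
For $a>0$ let $\theta_a(x):=\sum_{l\in\mathbb{Z}}e^{-a(x+l)^2}$, an even function. If $0\leq x\leq1/2$ and $l\geq0$, then both $(x+l)^2$ and $(x-l-1)^2$ are at least $x^2+l^2$. Hence
\[
\theta_a(x)\leq2\theta_a(0)e^{-ax^2},\qquad|x|\leq1/2.
\]
Take $a=\pi^2\sigma^2$. Poisson summation and $\G(0)=1$ give $\G=\theta_{2a}/\theta_{2a}(0)$, and the first claim follows. Next, the $q$th derivative of $e^{-2ax^2}$ is at most $C\sigma^qe^{-ax^2}$ in absolute value. Since $\theta_{2a}(0)\geq1$, and $\theta_a(0)\leq C$ for $\sigma\geq1$, we get $|\G^{(q)}(x)|\leq C\sigma^q\theta_a(x)\leq CN^qe^{-ax^2}$. Now use $|s_N^{(q)}|\leq(2\pi N)^q$ and the product rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samp}]
Let $L:=N-\mathfrak m$. Expanding $\G(x-t_j)=\sum_kp_ke_k(x)e_{-k}(t_j)$ gives
\begin{equation}\label{average}
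\sum_jf(t_j)h(\cdot-t_j)=\sum_{k\in\mathbb{Z}}p_k\,e_k\,\Pi(e_{-k}f).
\end{equation}
By Lemma~\ref{lem:dft} and \eqref{energy}, each function $e_k\Pi(e_{-k}f)$ has norm one. It equals $f$ when $|k|\leq L$, because then $e_{-k}f\in\mathcal{B}_N$. The $L^2$ distance from \eqref{average} to $f$ is therefore at most
\[
2\sum_{|k|>L}p_k\leq2e^{-L^2/(2\sigma^2)},
\]
where we used $p_{-k}=p_k$ and $p_{L+k}\leq e^{-L^2/(2\sigma^2)}p_k$ for $k\geq1$.

It remains to truncate. For $r<|x|\leq1/2$, summing the geometric series gives $|s_N(x)|\leq(2N|\sin\pi x|)^{-1}\leq(4Nr)^{-1}$. By Lemma~\ref{lem:gauss} and periodicity, $|h-\chi_rh|\leq(2Nr)^{-1}e^{-2\pi^2\sigma^2r^2}$ everywhere. Since $\sum_j|f(t_j)|\leq2N$ by \eqref{energy} and Cauchy--Schwarz, the function \eqref{average} differs from $\Rf$ by at most $r^{-1}e^{-2\pi^2\sigma^2r^2}$ at every point.
\end{proof}

\section{Proof of Theorem~\ref{thm:wnn}}\label{sec:wnn}

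We first record the sizes of the parameters, for use here and in the next two sections. By \eqref{standing}, we have $r\asymp N^{-0.96}$, $\sigma\asymp N^{0.98}$, $n\geq N^3/8$ and $N^{-0.9}\leq\varepsilon$. Choose $\varepsilon_0$ so that
\[
\frac1n\leq\frac1{2N}\leq r\leq\min\Big\{\kappa,\frac14\Big\},\qquad1\leq\sigma\leq N.
\]
As $\sigma r\asymp N^{0.02}$, the quantity $e^{-\pi^2\sigma^2r^2}$ decays faster than any power of $N$, and so does the right side of \eqref{sampbound}. With Lemma~\ref{lem:gauss} this gives, for $q\leq3$,
\begin{equation}\label{facts}
\|h^{(q)}\|_\infty\leq CN^q,\quad\int_{-r}^r|h'|\leq\frac{CN}{\sigma},\quad|h(\pm r)|+|h'(\pm r)|\leq Cr^2,\quad\|f-\Rf\|_2\leq C\varepsilon^2.
\end{equation}
Put
\[
J:=[r,1-r),\qquad H:=\chi_{[-r,r]}h,\qquad\lambda:=\frac K\eta,\qquad\delta:=\frac{\lambda rN}{\sigma}+r^2,
\]
and note that $(1+\lambda)r^2\leq\delta$. The next proposition says that one neuron reproduces one term of the sampling series up to an error $C\delta$.

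\begin{proposition}\label{prop:neuron}
Let $0\leq z<1-r$ and $|z-t_j|\leq r$. On $[t_j,z+r]$ define
\[
g_{z,j}(y):=h''(z-y)\,(y-t_j)\,\frac{W(z,y)}{\mathcal{W}_z}.
\]
Then
\[
\bigg|\int_{t_j}^{z+r}g_{z,j}(y)\dd y-h(z-t_j)\bigg|\leq C\delta.
\]
Moreover, $g_{z,j}$ is Lipschitz, with $\|g_{z,j}\|_\infty\leq C(1+\lambda)N^2r$ and $\|g_{z,j}'\|_\infty\leq C(1+\lambda)N^3r$.
\end{proposition}

\begin{proof}
On $\mathfrak{I}_z\supset[t_j,z+r]$, the function $w:=W(z,\cdot)/\mathcal{W}_z$ is $\lambda$-Lipschitz and has mean one, so $|w-1|\leq2r\lambda$. Thus $u(y):=(y-t_j)w(y)$ is Lipschitz on $[t_j,z+r]$, with $u(t_j)=0$ and $|u'-1|\leq4r\lambda$ almost everywhere. In particular $|u'|\leq1+\lambda$ and $|u|\leq2r(1+\lambda)$. The bounds on $g_{z,j}$ and $g_{z,j}'$ follow from \eqref{facts} and $2Nr\geq1$. Integration by parts gives
\[
\int_{t_j}^{z+r}h''(z-y)u(y)\dd y-h(z-t_j)=-h(-r)-h'(-r)u(z+r)+\int_{t_j}^{z+r}h'(z-y)\big(u'(y)-1\big)\dd y.
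\]
By \eqref{facts}, the right side has modulus at most $C(1+\lambda)r^2+C\lambda rN/\sigma\leq C\delta$.
\end{proof}

We add up the errors of the neurons using the local sum $M(x):=\sum_{j:\,|x-t_j|\leq2r}|f(t_j)|$.

\begin{lemma}\label{lem:sum}
We have $\|M\|_2\leq9Nr$. Consequently, if $\Phi$ is measurable and $|\Phi-\Rf|\leq C\delta M$ on $J$, then $\|\Phi-f\|_{L^2(J;\mathbb{C}^m)}\leq C(\lambda+\varepsilon)\varepsilon$.
\end{lemma}

\begin{proof}
The sum $M(x)$ has at most $8Nr+1\leq10Nr$ terms, and each $j$ occurs for a set of $x$ of measure at most $4r$. By Cauchy--Schwarz and \eqref{energy}, $\|M\|_2^2\leq10Nr\cdot4r\cdot2N$. The second claim follows from the last bound in \eqref{facts} and
\[
\delta Nr=\frac{\lambda N^2r^2}{\sigma}+Nr^3\leq C(\lambda N^{-0.9}+N^{-1.88})\leq C(\lambda+\varepsilon)\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wnn}]
Let $x\in J$. For $y\in[0,1)$ we have $|x-y|<1-r$, so $\chi_r(x-y)=\chi_{[-r,r]}(x-y)$. In particular $\Rf(x)=\sum_jf(t_j)H(x-t_j)$.

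If $t_j<x-r$, the indicator in \eqref{wfilter} vanishes, and if $t_j>x+r$, then $\rho_j$ vanishes on $[x-r,x+r]$. In both cases $T_{\mathcal{K}_j}\rho_j(x)=0=H(x-t_j)$. For the remaining $j$ we have $T_{\mathcal{K}_j}\rho_j(x)=\int_{t_j}^{x+r}g_{x,j}$, which is within $C\delta$ of $H(x-t_j)$ by Proposition~\ref{prop:neuron}. Hence $|\Psi_f-\Rf|\leq C\delta M$ on $J$, and Lemma~\ref{lem:sum} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:det}}\label{sec:det}

On the deterministic graph, the integral in Proposition~\ref{prop:neuron} becomes a Riemann sum.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $x\in J\cap I_k$. Since $r-1/n<x_k<1-r$ and $0\leq x_l\leq1-1/n$, we have $|x_k-x_l|<1-r$ for all $l$. So $\chi_r$ may again be replaced by $\chi_{[-r,r]}$, now in \eqref{gfilter}. We claim that for every $j$,
\begin{equation}\label{node}
|\mathfrak{F}_j\rho_j(x_k)-H(x_k-t_j)|\leq C\delta.
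\end{equation}
If $|x_k-t_j|>r$, both terms vanish as before. Otherwise, with $g:=g_{x_k,j}$ and $Q:=[t_j,x_k+r]$,
\[
\mathfrak{F}_j\rho_j(x_k)=\frac1n\sum_{l\neq k,\ x_l\in Q}g(x_l).
\]
Compare this sum with $\int_Qg$ cell by cell. Each of the at most $2rn$ cells $I_l\subset Q$ with $l\neq k$ contributes an error of at most $\|g'\|_\infty/n^2$. At most three other cells meet $Q$, namely $I_k$ and those containing an endpoint of $Q$, and each contributes at most $2\|g\|_\infty/n$. By Proposition~\ref{prop:neuron} and $n\geq N^3/8$, the total is at most
\[
\frac{2r\|g'\|_\infty+6\|g\|_\infty}{n}\leq C(1+\lambda)\frac{N^3r^2}{n}\leq C\delta.
\]
The same proposition places $\int_Qg$ within $C\delta$ of $H(x_k-t_j)$, which proves \eqref{node}.

By \eqref{facts}, the function $H$ is $CN$-Lipschitz apart from two jumps of size at most $Cr^2$. Therefore
\[
|H(x_k-t_j)-H(x-t_j)|\leq CN/n+Cr^2\leq C\delta.
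\]
So $\mathfrak{F}_j\rho_j(x_k)$ is within $C\delta$ of $H(x-t_j)$. Both vanish when $|x-t_j|>2r$, because $|x-x_k|\leq r$. Hence $|\overline\Psi{}^{\rm det}_{n,f}-\Rf|\leq C\delta M$ on $J$, and Lemma~\ref{lem:sum} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:ran}}\label{sec:ran}

We use the bounded-difference inequality in the following form.

\begin{theorem}[McDiarmid \cite{McD}]\label{thm:mcd}
Let $Z$ be a real function of finitely many independent $\{0,1\}$-valued random variables. Suppose that changing the $i$th variable alone changes $Z$ by at most $c_i$. Then $\mathbb{P}(Z>\mathbb{E}Z+t)\leq\exp\big(-2t^2/\sum_ic_i^2\big)$ for all $t>0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:ran}]
The network output is linear in the adjacency matrix. If $I_k$ meets $J$, then, replacing $\chi_r$ as in Section~\ref{sec:det},
\[
\Psi_{n,f}(x_k)=\sum_{l\neq k}b_{kl}A_{kl},\qquad b_{kl}:=\frac{(\chi_{[-r,r]}h'')(x_k-x_l)}{n\mathcal{W}_{x_k}}\sum_{j:\,t_j\geq x_k-r}f(t_j)\rho_j(x_l)\in\mathbb{C}^m.
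\]
Set $b_{kl}:=0$ if $l=k$ or if $I_k$ misses $J$, and define
\[
Z:=\frac1n\sum_k\Big|\sum_lb_{kl}(A_{kl}-\mathbb{E}A_{kl})\Big|,\qquad V:=\frac1n\sum_{k,l}|b_{kl}|^2.
\]
The mean adjacency matrix of $G_n^{\rm ran}$ is that of $G_n^{\rm det}$, so $\|\overline\Psi{}^{\rm ran}_{n,f}-\overline\Psi{}^{\rm det}_{n,f}\|_{L^1(J;\mathbb{C}^m)}\leq Z$.

The entries in any one row of $(A_{kl})$ are independent and have variance at most one. Cauchy--Schwarz therefore gives $\mathbb{E}Z\leq\sqrt V$. Changing the edge $\{k,l\}$ changes $Z$ by at most $(|b_{kl}|+|b_{lk}|)/n$, and the squares of these numbers, summed over $k>l$, total at most $2V/n$. Theorem~\ref{thm:mcd} with $t=\sqrt V$ yields
\begin{equation}\label{conc}
\mathbb{P}\big(Z>2\sqrt V\big)\leq e^{-n},
\end{equation}
which also holds trivially if $V=0$.

It remains to bound $V$. A nonzero term of $b_{kl}$ has $x_k-r\leq t_j<x_l\leq x_k+r$. For such a term, $\rho_j(x_l)\leq2r$, and $|x-t_j|\leq2r$ for all $x\in I_k$. Thus $|b_{kl}|\leq CN^2rM(x)/(\eta n)$ for all $x\in I_k$. For each $k$, at most $2rn$ of the $b_{kl}$ are nonzero. By Lemma~\ref{lem:sum},
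\[
V=\sum_k\int_{I_k}\sum_l|b_{kl}|^2\dd x\leq\frac{CN^4r^3}{\eta^2n}\|M\|_2^2\leq\frac{CN^6r^5}{\eta^2n}\leq\frac{CN^{-1.8}}{\eta^2}\leq\frac{C\varepsilon^2}{\eta^2}.
\]
By \eqref{conc}, we have $Z\leq C\eta^{-1}\varepsilon$ with probability at least $1-e^{-n}$. Adding the bound of Theorem~\ref{thm:det}, which also holds in $L^1$, completes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

The proof shows where the exponents come from. The variation of $W$ across the window costs $\lambda N^2r^2/\sigma\asymp\lambda N^{-0.9}$, which leads to $N\asymp\varepsilon^{-10/9}$. The random edges cost $\eta^{-1}(N^6r^5/n)^{1/2}$, which is of order $\eta^{-1}\varepsilon$ at $n\asymp\varepsilon^{-10/3}$. The sampling and quadrature errors are of lower order. We have kept the parameters of \cite{NB} and do not claim that these exponents are optimal.

The architecture is unchanged, and so are its limitations. The guarantees exclude strips of width $r$ at the ends of $[0,1]$, and the normalization $\mathcal{W}_x$ requires knowledge of the graphon near the diagonal. A natural next step is to replace $\mathcal{W}_{x_k}$ by a local degree of the observed graph. The output would then no longer be linear in the adjacency matrix, and Section~\ref{sec:ran} would need a further argument.

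\end{document}
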